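# Null Distributions of Sphericity and Identity Tests for High-dimensional Covariance Matrices by a Determinant Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of the null limit theorems for the sphericity and identity tests of Yuan, Zhou, Pan and Shen (2021). The assumptions are theirs: real i.i.d. standardized entries with finite fourth moment $3+\Delta$, and a dimension-to-sample ratio tending to $c\in(0,\infty)$. The proof uses one determinant expansion, one pairing argument and a three-term recurrence. No limit theorem of random matrix theory is needed. The published variances are confirmed, but both published centering constants must be reduced by $c\Delta$. The theorems are proved with this correction, without which they are false for $\Delta\ne0$.

**Keywords:** Sphericity test; Identity test; High-dimensional covariance matrix; Characteristic polynomial; Matching polynomial.

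## 1. Introduction

When the number of variables is comparable to the number of observations, tests on a covariance matrix can no longer be calibrated by fixed-dimension asymptotics. Consider $n$ i.i.d. centered observations $X_1,\ldots,X_n\in\mathbb R^p$ with covariance matrix $\Sigma_p$. Two basic null hypotheses are

1) sphericity,
$$H_{0a}:\ \Sigma_p=\sigma^2I_p\ \text{ for some unknown }\sigma>0;\tag{1}$$

2) identity,
$$H_{0b}:\ \Sigma_p=I_p.\tag{2}$$

For normal data, Srivastava (2005) tested these hypotheses with unbiased estimators of $\mathrm{tr}\,\Sigma_p^k/p$ for $k\le2$. Fisher et al. (2010) and Fisher (2012) went up to $k=4$. Yuan et al. (2021) formed two new statistics from the same estimators and studied their null distributions for non-normal data with a finite fourth moment. Their proof evaluates the contour integrals in the central limit theorem (CLT) for linear spectral statistics of Bai and Silverstein (2004) and Pan and Zhou (2008). Its difficulty lies in that CLT, which rests on martingale decompositions, resolvent estimates and bounds on extreme eigenvalues.

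Other routes to such CLTs are known. Lytova and Pastur (2009), Shcherbina (2011) and Najim and Yao (2016) gave analytic proofs for wider classes of test functions. Jonsson (1982) and Anderson and Zeitouni (2006) expanded traces over closed walks. Kargin (2015) used non-backtracking walks, which explain the diagonalization of the limiting covariance found by Cabanal-Duvillard (2001). The theorems of Anderson and Zeitouni and of Kargin assume all moments and center at the expectation. To obtain the present result from them, one must still weaken the moment condition and compute the expected traces to constant order; see Deitmar (2022) for graph counts of trace moments.

We work with the characteristic polynomial, and the main ideas have precedents. Its relation to cycles and matching polynomials is classical (Godsil and Gutman (1981)). Lognormal limits of loop expansions appear in Aizenman et al. (1987). Bordenave et al. (2022), studying non-Hermitian matrices, truncated the entries at a fixed level inside the coefficients of the determinant and proved a CLT by pairing cycles. We use both devices. The work closest in method is Koehler and Leung (2026). For Wigner matrices with four moments, they resum exactly over matchings, show that the normalized characteristic polynomial converges to the Wick exponential of a Gaussian analytic function, and deduce a CLT. Lemmas A.1 and A.2 below are coefficientwise counterparts of these steps for sample covariance matrices.

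Our contribution is a short and complete derivation of the two null laws along these lines. Three facts keep it short.

- The determinant has degree at most two in each entry, so four moments give all the $L^2$ control that is needed.
- Its expansion contains only disjoint edges and cycles. There are no trees or self-intersecting walks to classify, and one pairing count supplies normality, the variances and the kurtosis shift of the means.
- Only four Taylor coefficients matter, so no convergence of analytic functions or information on the location of eigenvalues is required.

The only limit theorems used are the method of moments, the delta method and the usual approximation theorem for weak convergence. The calculation also exposes an arithmetic error in Yuan et al. (2021). Their centerings $(c+3)\Delta$ and $(c+1)\Delta$ should be $3\Delta$ and $\Delta$, where $c=\lim p/n$ and $\Delta$ is the excess kurtosis.

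Section 2 defines the estimators and states their joint limit. Section 3 states the theorems for the two tests, Section 4 locates the error in the published centering, and Section 5 concludes. The proofs are in the appendices.

## 2. Estimators of $\mathrm{tr}\,\Sigma_p^k/p$ and their joint limit

**Assumption 1:** $n,p\to\infty$ and $c_n=p/n\to c\in(0,\infty)$.

**Assumption 2:** $(X_1,\ldots,X_n)=\Sigma_p^{1/2}W$, where $W=(w_{ij})$ is a $p\times n$ matrix of real i.i.d. entries. Their law does not depend on $n$, and
$$Ew_{11}=0,\qquad Ew_{11}^2=1,\qquad Ew_{11}^4=3+\Delta<\infty.$$

The third assumption of Yuan et al. (2021), on the spectrum of $\Sigma_p$, is automatic under (1) or (2).

Put $S_n=n^{-1}\sum_jX_jX_j'$, $\hat\beta_k=p^{-1}\mathrm{tr}\,S_n^k$ and $\hat{\boldsymbol\beta}=(\hat\beta_1,\ldots,\hat\beta_4)'$. Define the polynomials
$$
\begin{aligned}
g_1&=x_1,\qquad g_2=x_2-c_nx_1^2,\qquad g_3=x_3-3c_nx_2x_1+2c_n^2x_1^3,\\
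g_4&=x_4-4c_nx_3x_1-2c_nx_2^2+10c_n^2x_2x_1^2-5c_n^3x_1^4 .
\end{aligned}
$$
After regrouping terms, the estimators of $\alpha_k=\mathrm{tr}\,\Sigma_p^k/p$ used by Yuan et al. are
$$
\hat\alpha_k=\tau_k\,g_k(\hat{\boldsymbol\beta})\quad(k\le3),\qquad
\hat\alpha_4=\tau_4\Big(g_4(\hat{\boldsymbol\beta})-\frac{n-10}{n^2+n+2}\,c_n\,g_2(\hat{\boldsymbol\beta})^2\Big),\tag{3}
$$
where
$$
\tau_1=1,\qquad \tau_2=\frac{n^2}{(n-1)(n+2)},\qquad \tau_3=\frac{n^4}{(n-1)(n-2)(n+2)(n+4)},
$$
$$
\tau_4=\frac{n^5(n^2+n+2)}{(n+1)(n+2)(n+4)(n+6)(n-1)(n-2)(n-3)}.
$$

All limits will be expressed through a vector $\mathbf Z=(Z_1,\ldots,Z_4)'$ of independent variables
$$
Z_1\sim N\big(0,(2+\Delta)/c\big),\quad Z_2\sim N(\Delta,4),\quad Z_3\sim N(0,6c),\quad Z_4\sim N(0,8c^2).\tag{4}
$$
Let $s=1+c$, $\mathbf d=(0,1,0,c)'$, and
$$\boldsymbol\beta=(\beta_1,\ldots,\beta_4)'=(1,\ 1+c_n,\ 1+3c_n+c_n^2,\ 1+6c_n+6c_n^2+c_n^3)'.$$

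**Lemma 2.1:** *If Assumptions 1 and 2 hold and $\Sigma_p=I_p$, then*
$$
n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{D}K(\mathbf Z+\mathbf d),\qquad
K=\begin{pmatrix}1&0&0&0\\2s&1&0&0\\3(s^2+c)&3s&1&0\\4(s^3+3sc)&6s^2+4c&4s&1\end{pmatrix}.
$$

The passage to the estimators (3) removes $\mathbf d$ and turns $K$ into a matrix of binomial coefficients.

**Lemma 2.2:** *If Assumptions 1 and 2 hold and $\Sigma_p=I_p$, then*
$$
n(\hat\alpha_1-1,\ldots,\hat\alpha_4-1)'\xrightarrow{D}P\mathbf Z,\qquad
P=\begin{pmatrix}1&0&0&0\\2&1&0&0\\3&3&1&0\\4&6&4&1\end{pmatrix}.
$$

The covariance of $P\mathbf Z$ is the matrix $\widetilde{\mathbf V}$ in Lemma 2.2 of Yuan et al. (2021). Its mean is $\Delta(0,1,3,6)'$, whereas they state $\Delta(0,1,3,c+6)'$.

## 3. Test procedures

### 3.1. *The test for sphericity*

By Hölder's inequality, $\alpha_4/\alpha_2^2\ge\alpha_2/\alpha_1^2$, and for nonsingular $\Sigma_p$ equality characterizes (1). The test of Yuan et al. therefore rejects for large values of
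$$\gamma_1=\frac{\hat\alpha_4}{\hat\alpha_2^2}-\frac{\hat\alpha_2}{\hat\alpha_1^2}.$$
Set $\gamma_1=0$ if a denominator vanishes, an event whose null probability tends to zero.

**Theorem 3.1:** *If Assumptions 1 and 2 and $H_{0a}$ hold, then*
$$\frac{n\gamma_1-3\Delta}{\sqrt{8c^2+96c+36}}\xrightarrow{D}N(0,1).$$

### 3.2. *The test for identity*

The quantity $\alpha_4-2\alpha_3+\alpha_2=p^{-1}\mathrm{tr}(\Sigma_p^2-\Sigma_p)^2$ is nonnegative, and for nonsingular $\Sigma_p$ it vanishes exactly under (2). The corresponding statistic is
$$\gamma_2=\hat\alpha_4-2\hat\alpha_3+\hat\alpha_2.$$

**Theorem 3.2:** *If Assumptions 1 and 2 and $H_{0b}$ hold, then*
$$\frac{n\gamma_2-\Delta}{\sqrt{8c^2+24c+4}}\xrightarrow{D}N(0,1).$$

**Remark 3.1:** Suppose that an unknown mean vector is added to the observations. Both theorems then hold for $S_n^*=(n-1)^{-1}\sum_j(X_j-\bar X)(X_j-\bar X)'$, provided $n$ is replaced by $n-1$ throughout (3), including in $c_n$ and $\tau_k$. This is an instance of the substitution principle of Zheng et al. (2015). Appendix E proves it from the same determinant expansion.

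## 4. The centering constants

The correction can be checked independently of our proof. By formula (A7) of Yuan et al. (2021), the coefficient of $\Delta$ in the limiting mean of $p(\hat\beta_4-\beta_4)$ is the coefficient of $\xi^2$ in $(1+\sqrt c\,\xi)^4(1+\sqrt c/\xi)^4$. This equals
$$\binom42c+\binom43\binom41c^2+\binom44\binom42c^3=6c+16c^2+6c^3,$$
in agreement with the value $cK_{42}$ from Lemma 2.1. Their Appendix B records $6c+17c^2+6c^3$. After division by $c$, the surplus $c^2\Delta$ becomes the surplus $c\Delta$ in both centerings.

With the published centerings, the standardized statistics converge to $N(-c\Delta/\sqrt{V_i},1)$, where $V_1=8c^2+96c+36$ and $V_2=8c^2+24c+4$. The upper-tail tests are then asymptotically conservative for $\Delta>0$ and exceed their nominal level for $\Delta<0$. For $\Delta=0$, Theorems 3.1 and 3.2 coincide with the published statements.

## 5. Concluding remarks

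The null limits of $n\gamma_1$ and $n\gamma_2$ are $3Z_2+4Z_3+Z_4$ and $Z_2+2Z_3+Z_4$. For $k\ge2$, the fluctuation of $Z_k$ comes from cycles through $k$ rows and $k$ columns of the data matrix. The kurtosis affects only the variance of $Z_1$, which cancels from both statistics, and the mean of $Z_2$. This explains why it changes the centerings but not the variances. Like the original theorems, ours concern the null hypotheses with $0<c<\infty$.

## Appendix A. Preliminary results on the determinant

Throughout Appendices A–C, $\Sigma_p=I_p$. Power series are formal, $[x^k]F$ denotes a coefficient of $F$, and $(a)_j=a(a-1)\cdots(a-j+1)$.

Consider the complete bipartite graph on the $p$ rows and $n$ columns of $W$. The edge $e=(i,j)$ carries the variable $w_e=w_{ij}$. A *loop* of size $1$ is a single edge. A *loop* of size $k\ge2$ is a simple cycle with $2k$ edges, without root or orientation. A loop $L$ of size $k$ thus uses $k$ rows and $k$ columns. Its weight is
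$$
Y_L=-\frac{w_e^2-1}{n}\quad\text{if }L=\{e\},\qquad\quad Y_L=-\frac{2}{n^k}\prod_{e\in L}w_e\quad\text{if }k\ge2 .
$$
There are $pn$ loops of size $1$ and $(p)_k(n)_k/(2k)$ of size $k\ge2$. Hence
$$
\sum_{L\text{ of size }k}EY_L^2\longrightarrow v_k,\qquad v_1=(2+\Delta)c,\quad v_k=2c^k/k\ \ (k\ge2).\tag{A1}
$$

A *packing* $\Gamma$ is a set of vertex-disjoint loops, and its size is the sum of their sizes. Its weight $Y_\Gamma=\prod_{L\in\Gamma}Y_L$ is a constant times a product of independent centered factors, one for each edge. Set
$$q_r=\sum_{\Gamma\text{ of size }r}Y_\Gamma,\qquad Q_n(z)=\sum_{r\ge0}q_rz^r,\qquad q_0=1.$$

**Lemma A.1:** *We have*
$$
\det(I_p-xS_n)=\sum_{r=0}^{\min(p,n)}q_r\,x^rM_r(x),\qquad M_r(x)=\sum_{j\ge0}\frac{(p-r)_j(n-r)_j}{j!}\Big(-\frac xn\Big)^j.\tag{A2}
$$

*Proof.* With $t^2=x/n$, the left side is the determinant of
$$\mathcal D=\begin{pmatrix}I_p&tW\\tW'&I_n\end{pmatrix}.$$
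Expand it over permutations and factor each permutation into cycles. A fixed point contributes $1$. The two orientations of a loop $L$ of size $k\ge2$ together contribute $x^kY_L$. A transposition along $e$ contributes $-xw_e^2/n$, which we split as $xY_{\{e\}}-x/n$.

Each resulting term consists of a packing $\Gamma$ of some size $r$, with weight $x^rY_\Gamma$, and a matching among the remaining $p-r$ rows and $n-r$ columns, with weight $-x/n$ per edge. There are $(p-r)_j(n-r)_j/j!$ such matchings with $j$ edges. ∎

**Lemma A.2:** *Define $\ell_k$ by $-\log Q_n(z)=\sum_{k\ge1}\ell_kz^k/k$. Under Assumptions 1 and 2, the vector $(q_1,\ldots,q_4)$ converges in distribution, and*
$$\boldsymbol\ell=(\ell_1,\ldots,\ell_4)'\xrightarrow{D}c\,(\mathbf Z+2\mathbf d).$$

*Proof.* Take independent $\xi_k\sim N(0,v_k)$ and put
$$Q(z)=\exp\Big\{-\sum_{k\ge1}\big(\xi_kz^k+\tfrac12v_kz^{2k}\big)\Big\}.$$
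The analogue of $\boldsymbol\ell$ for $Q$ is $(\xi_1,\ 2\xi_2+v_1,\ 3\xi_3,\ 4\xi_4+2v_2)'$, which has the law of $c(\mathbf Z+2\mathbf d)$. The vectors $\boldsymbol\ell$ and $(q_1,\ldots,q_4)$ are fixed polynomial functions of each other. The stated limit for $\boldsymbol\ell$ is therefore equivalent to
$$(q_r)_{r\le4}\xrightarrow{D}([z^r]Q)_{r\le4}.\tag{A3}$$

*Bounded entries.* Fix $r_1,\ldots,r_m$ with sum $R$. Expand $E(q_{r_1}\cdots q_{r_m})$ over tuples of packings $(\Gamma_1,\ldots,\Gamma_m)$, and list the loops of a tuple with multiplicity. Each term is $O(n^{-R})$. It vanishes unless every edge that is used lies on at least two listed loops, and in that case so does every vertex that is used. The listed loops have $2R$ vertices counted with multiplicity, so at most $R$ distinct vertices occur. There are only $O(n^{R-1})$ tuples with fewer than $R$ vertices. We may thus assume that each vertex used lies on exactly two listed loops.

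Each edge of a listed loop $L$ now lies on exactly one other listed loop. This other loop is the same for adjacent edges of $L$, since their common vertex lies on only two. So a single listed loop $L'$ contains all of $L$, and by symmetry $L'$ is a copy of $L$. The list therefore splits into identical pairs. Different pairs are vertex-disjoint, and the two members of a pair lie in different packings $\Gamma_a,\Gamma_b$.

Such a tuple is the same thing as one packing whose loops each carry a label $(a,b)$ with $a<b$. Its expected weight is $\prod_LEY_L^2$. Prescribe the number $N_{kab}$ of loops with size $k$ and label $(a,b)$. Disjointness excludes only a fraction $O(1/n)$ of the choices of these loops, so by (A1) their total contribution tends to $\prod_{k,\,a<b}v_k^{N_{kab}}/N_{kab}!$. Summing over the $N_{kab}$ gives, coefficient by coefficient,
$$
E\prod_{a=1}^mQ_n(z_a)\longrightarrow\exp\Big\{\sum_{k\ge1}\sum_{a<b}v_kz_a^kz_b^k\Big\}=E\prod_{a=1}^mQ(z_a).
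$$
The last equality is the formula $Ee^{-y\xi_k}=e^{v_ky^2/2}$ with $y=\sum_az_a^k$.

Thus all joint moments of the $q_r$ converge to those of the coefficients of $Q$. As $\boldsymbol\ell$ is a polynomial in the $q_r$, its joint moments converge to those of the normal vector $c(\mathbf Z+2\mathbf d)$. The method of moments, applied to $\boldsymbol\ell$, proves the lemma for bounded entries.

*General entries.* For large $\theta$, let $w_e^\theta$ be $w_e\mathbf 1\{|w_e|\le\theta\}$, centered and scaled to unit variance. Then $w_e^\theta\to w_e$ in $L^4$ as $\theta\to\infty$. Mark with a superscript $\theta$ the quantities built from these entries.

A packing is determined by its edge set. For two distinct packings, some edge therefore belongs to just one of them and supplies an independent centered factor. Consequently
$$E(q_r-q_r^\theta)^2=\sum_{\Gamma\text{ of size }r}E(Y_\Gamma-Y_\Gamma^\theta)^2.$$
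The sum has $O(n^{2r})$ terms. The law of $n^r(Y_\Gamma-Y_\Gamma^\theta)$ depends only on $\theta$ and the sizes of the loops of $\Gamma$. This variable tends to $0$ in $L^2$ as $\theta\to\infty$, because each of the independent factors $w_e^\theta$ or $(w_e^\theta)^2-1$ converges in $L^2$. Hence
$$\lim_{\theta\to\infty}\sup_nE(q_r-q_r^\theta)^2=0.$$
Also, (A3) holds for each fixed $\theta$, and its limit law depends continuously on $\Delta^\theta$, which tends to $\Delta$. These three facts give (A3) for the original entries, by the approximation theorem for weak convergence (Billingsley (1999), Theorem 3.2). ∎

## Appendix B. Proof of Lemma 2.1

We first compute the ratios of the polynomials $M_r$. For fixed $r$ and large $n$,
$$
M_0'=-pM_1,\qquad M_r=(1-A_rx)M_{r+1}-B_rx^2M_{r+2},\tag{B1}
$$
where
$$A_r=\frac{p+n-2r-1}{n},\qquad B_r=\frac{(p-r-1)(n-r-1)}{n^2}.$$
The first identity is termwise differentiation. The second is the Laguerre recurrence. To check it, put $a=p-r$ and $b=n-r$, and compare the coefficients of $(-x/n)^j/j!$ for $j\ge1$. Apart from the common factor $(a-1)_{j-1}(b-1)_{j-1}$, it reads
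$$ab=(a-j)(b-j)+j(a+b-1)-j(j-1).$$

By (B1), the series $u_r=xM_{r+1}/M_r$ satisfy $u_r=x(1+A_ru_r+B_ru_ru_{r+1})$. Therefore
$$
u_r=x+A_rx^2+(A_r^2+B_r)x^3+\big(A_r^3+(2A_r+A_{r+1})B_r\big)x^4+\cdots.\tag{B2}
$$
Write $F\approx G$ when the coefficients of $F-G$ up to $x^4$ tend to zero in probability. Since $A_r\to s$ and $B_r\to c$,
$$u_r\approx u:=x+sx^2+(s^2+c)x^3+(s^3+3sc)x^4 .$$
For $u_0$ we need one more order. Substituting
$$A_0=1+c_n-\frac1n,\qquad A_1=1+c_n-\frac3n,\qquad B_0=c_n-\frac{1+c_n}{n}+\frac1{n^2}$$
in (B2) gives
$$
n\big([x^k]u_0-\beta_k\big)_{k\le4}\longrightarrow-(0,\ 1,\ 3s,\ 6s^2+5c)'=-K\mathbf d.\tag{B3}
$$

Now divide (A2) by $M_0$. As $q_1,\ldots,q_4$ are tight by Lemma A.2,
$$\frac{\det(I_p-xS_n)}{M_0(x)}=\sum_rq_r\,u_0u_1\cdots u_{r-1}\approx Q_n(u(x)).$$
Both sides have constant term $1$ and tight coefficients up to $x^4$. The coefficients of a logarithm are polynomials in those of the series, so applying $-x\frac{d}{dx}\log$ preserves $\approx$. Using $-xM_0'/M_0=pu_0$, we obtain
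$$
\sum_{k\ge1}x^k\,\mathrm{tr}\,S_n^k-p\,u_0(x)\approx\sum_{j=1}^4\frac{\ell_j}{j}\,x\frac{d}{dx}u(x)^j.\tag{B4}
$$
Modulo $x^5$,
$$u^2=x^2+2sx^3+(3s^2+2c)x^4,\qquad u^3=x^3+3sx^4,\qquad u^4=x^4,$$
so $(k/j)[x^k]u^j=K_{kj}$. The coefficient vector of the right side of (B4) is thus $K\boldsymbol\ell$. Dividing by $c_n$ and using (B3) and Lemma A.2, we conclude that
$$n(\hat{\boldsymbol\beta}-\boldsymbol\beta)=K(\boldsymbol\ell/c-\mathbf d)+o_P(1)\xrightarrow{D}K(\mathbf Z+\mathbf d).\qquad∎$$

## Appendix C. Proof of Lemma 2.2

Let $\mathbf g=(g_1,\ldots,g_4)'$. Substitution gives $\mathbf g(\boldsymbol\beta)=\mathbf 1:=(1,1,1,1)'$. The Jacobian of $\mathbf g$ at $\boldsymbol\beta$ tends to
$$
J=\begin{pmatrix}1&0&0&0\\-2c&1&0&0\\3c^2-3c&-3c&1&0\\-4c(1-c)^2&6c^2-4c&-4c&1\end{pmatrix},\qquad\text{and}\qquad JK=P.
$$
The coefficients of $\mathbf g$ are bounded in $n$, so Taylor's formula and Lemma 2.1 give
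$$n\big(\mathbf g(\hat{\boldsymbol\beta})-\mathbf 1\big)\xrightarrow{D}P(\mathbf Z+\mathbf d).$$
Moreover, $\tau_k=1-\binom k2/n+O(n^{-2})$ for $k\le4$. Hence (3) yields
$$n\big(\hat\alpha_k-g_k(\hat{\boldsymbol\beta})\big)_{k\le4}\longrightarrow-(0,1,3,6+c)'=-P\mathbf d$$
in probability. Adding the last two displays proves the lemma. ∎

## Appendix D. Proofs of Theorems 3.1 and 3.2

Each $\hat\alpha_k$ is homogeneous of degree $k$ in $S_n$. So $\gamma_1$ does not depend on $\sigma$, and we may take $\Sigma_p=I_p$ in both theorems.

As functions of $(\hat\alpha_1,\ldots,\hat\alpha_4)$, the statistics $\gamma_1$ and $\gamma_2$ vanish at $\mathbf 1$. Their gradients there are $(2,-3,0,1)$ and $(0,1,-2,1)$. Lemma 2.2, the delta method and (4) give
$$
\begin{aligned}
n\gamma_1&\xrightarrow{D}(2,-3,0,1)P\mathbf Z=3Z_2+4Z_3+Z_4\sim N(3\Delta,\ 36+96c+8c^2),\\
n\gamma_2&\xrightarrow{D}(0,1,-2,1)P\mathbf Z=Z_2+2Z_3+Z_4\sim N(\Delta,\ 4+24c+8c^2).\qquad∎
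\end{aligned}
$$

## Appendix E. Proof of Remark 3.1

This appendix is not needed for the two theorems. The unknown mean cancels from $S_n^*$, and we may again take $\Sigma_p=I_p$. Let $h=n^{-1/2}(1,\ldots,1)'\in\mathbb R^n$, so that $S_n^*=W(I_n-hh')W'/(n-1)$. Take $t^2=x/(n-1)$ in $\mathcal D$. The determinant formula for a rank-one update gives
$$
\det(I_p-xS_n^*)=\det(I_n-t^2W'W)\;h'(I_n-t^2W'W)^{-1}h=\frac1n\sum_{j,j'}(\operatorname{adj}\mathcal D)_{jj'},
$$
where $j,j'$ run over the column vertices.

The permutation expansion writes $(\operatorname{adj}\mathcal D)_{jj'}$ as a sum over self-avoiding paths $\pi$ from $j$ to $j'$. A path with $2k$ edges uses $k$ rows and $k+1$ columns. It contributes $t^{2k}\prod_{e\in\pi}w_e$ times the principal minor of $\mathcal D$ on the unused vertices. Expanding that minor as in Lemma A.1 gives (A2) for $S_n^*$, with $n-1$ in place of $n$ in $M_r$ and in the range of $r$, and with $q_r$ replaced by
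$$q_r^*=\Big(\frac n{n-1}\Big)^r\sum_{k=0}^r\ \sum_{\pi,\Gamma}n^{-k-1}\,Y_\Gamma\prod_{e\in\pi}w_e .$$
Here $\pi$ is an oriented path with $2k$ edges whose ends are columns, and $\Gamma$ is a packing of size $r-k$ that is vertex-disjoint from $\pi$.

For $k=0$ the inner sum is $(1-r/n)q_r$. For $k\ge1$ it has $O(n^{2r+1})$ terms, each with second moment $O(n^{-2r-2})$. Once each path is combined with its reversal, these terms have distinct edge sets and are orthogonal. Their sum therefore has second moment $O(1/n)$.

Thus $q_0^*=1$ and $q_r^*=q_r+o_P(1)$ for $r\le4$. Appendices B–D use the data only through (A2) and the limit law of $(q_1,\ldots,q_4)$, so they apply with $n-1$ in place of $n$. ∎
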